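# A Critical Dimension for Nonparametric Regression under Regional Random Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study regression of a $\beta$-Hölder function on $[0,1]^d$ when every cell of a known partition receives its own random shift. For $d=1$, Lyubarskaja and Rothenhäusler showed that such a perturbation, of strength $\tau$, costs at most a reduction of the sample size to $n_{\rm eff}=n/(1+n\tau)$. They proved a matching lower bound when $n\tau$ is bounded. We determine the pointwise and integrated minimax risks up to constants in every dimension, for all sample sizes and cell widths. We assume a uniform design, Gaussian noise, Gaussian shifts with variance at most that of the noise, and cells of comparable size with regular boundaries. The answer changes form at the critical dimension $p=2+1/\beta$. Suppose that the cells are at least as wide as the classical bandwidth. If $d>p$, the risk is of order $n^{-2\beta/(2\beta+d)}+\tau$, so the shifts cost no more than their average does. If $d<p$, a staircase construction shows that the risk can be larger by a power of $n$. If $d=p$, it can be larger by a power of $\log n$, and this power differs between the two risks.

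## 1 Introduction

Many datasets are assembled region by region. A soil survey sends each district's samples to a different laboratory. A satellite map is made of tiles recorded under different conditions. The quantity of interest varies smoothly across regional boundaries, but each region carries an offset that further sampling does not average away. A simple model is

$$Y_i=f(X_i)+\Delta_{b(X_i)}+\varepsilon_i,\qquad i=1,\dots,n, \tag{1}$$

where $b(x)$ is the cell containing $x$ and the shifts $\Delta_b$ are drawn once for the whole dataset.

For $d=1$, this is the *correlated noise model* of Lyubarskaja and Rothenhäusler [10], an example of their random unbiased perturbations (RUPs). With shifts of variance $\delta^2$ and cells of width $\lambda$, its strength is $\tau=\delta^2\lambda^d$. They show that local polynomial estimators attain the classical rate with $n$ replaced by $n_{\rm eff}$, provided the bandwidth exceeds $\lambda$. Their lower bound requires $n\tau$ to be bounded, in which case $n_{\rm eff}$ has the order of $n$. They also remark that a fixed partition leaves a smooth $f$ almost identifiable. We ask how far this observation can be pushed, and find that the answer depends sharply on the dimension.

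**Measuring the shifts.** The following calculation is a heuristic and is not used in the proofs. Since $f$ is continuous, jumps of $f+\Delta$ reveal differences between neighboring shifts. The shift at $x_0$ equals the average of many shifts plus a weighted sum of these differences. On a grid there are about $k^{d-1}$ boundaries at a distance of $k$ cells, and each needs a weight of about $k^{1-d}$. Measuring their jumps from strips of width $w_k$ gives

$$\text{bias}\approx\sum_k w_k^{\beta},\qquad \text{variance}\approx\frac{1}{n\lambda^{d-1}}\sum_k\frac{k^{1-d}}{w_k}.$$

Both series can be made to converge exactly when $d>2+1/\beta$.

**Our contributions.** Throughout, the design is uniform, the partition is known, the cells have comparable sizes, and $\delta^2$ is at most the noise variance.

1. **Upper bounds for arbitrary cell shapes.** We give linear estimators that improve on the $n_{\rm eff}$ rate (Theorem 3.1). They require only second moments, and the cells may be arbitrary Borel sets.
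2. **Matching lower bounds.** In the Gaussian model with regular cell boundaries, these bounds cannot be improved by more than a constant (Theorem 4.1). This holds for both risks, including the logarithms in the critical cases.
3. **A critical dimension.** In that model, for cells at least as wide as the classical bandwidth, the rate is always $n^{-2\beta/(2\beta+d)}+\tau$ if and only if $d>2+1/\beta$ (Corollary 5.1). In these dimensions even bounded adversarial shifts cost only their mean (Theorem 3.2).

**Related work.** The closest work is [10], which builds on the random shift model of Jeong and Rothenhäusler [8]. Regression with dependent errors is studied in [6, 9, 16], where the dependence is indexed by time or by the observation number. Here it is tied to a partition of the covariate space. For clustered data, Shimizu [11] finds an extra variance term for kernel estimators when the clusters grow, and Wang [15] uses within-cluster correlation to reduce the variance.

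Recovering values on a grid from noisy differences is known to be harder in dimensions one and two than in higher dimensions [1, 2]. Our differences must themselves be estimated nonparametrically, and the resulting bias moves the threshold from $2$ to $p=2+1/\beta$. This mirrors the fact that $\mathbb Z^d$ is $p$-parabolic exactly when $d\le p$ [12]. We take the reduction of linear estimation to an extremal problem from Donoho [5], and the idea of an upper gradient from analysis on metric spaces [7]. We are not aware of an earlier statement of this critical dimension in regression.

Section 2 defines the model and the rate. Sections 3 and 4 give the upper and lower bounds, and Section 5 derives their consequences. The remaining proofs are in the appendices.

## 2 Regional Random Perturbations

### 2.1 The model

Let $\mathcal X=[0,1]^d$, with distances measured in the maximum norm. We write $|A|$ for volume and $\|\cdot\|$ for the $L^2$ norm. Let $\ell$ be the largest integer strictly below $\beta>0$, and set

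$$\|f\|_\beta=\max_{|\alpha|\le \ell}\|\partial^\alpha f\|_\infty+\max_{|\alpha|=\ell}\sup_{x\ne y}\frac{|\partial^\alpha f(x)-\partial^\alpha f(y)|}{|x-y|^{\beta-\ell}},\qquad \Sigma=\{f:\|f\|_\beta\le1\}.$$

**Assumption 1.** The design is uniform on $\mathcal X$, and $f\in\Sigma$. The known Borel sets $I_1,\dots,I_B$ partition $\mathcal X$. For some $\lambda\in(0,1]$ and $\kappa\ge1$, each satisfies $\operatorname{diam}I_b\le\lambda$ and $|I_b|\ge\lambda^d/\kappa$.

Constants in $\lesssim$ and $\asymp$ depend only on $d,\beta,\kappa$. Let $\Pi$ be the orthogonal projection that replaces a function by its average on each cell.

**Definition 1 (Regional RUP).** A perturbation $\xi$ is drawn once. Given $\xi$, the pairs $(X_i,Y_i)$ are i.i.d. with $X$ uniform and
$$\mathbb E[Y\mid X=x,\xi]=f(x)+\Delta_{b(x)}.$$
The shifts $\Delta_b=\Delta_b(\xi)$ are centered and uncorrelated, with variance $\delta^2\in(0,1]$. We also require $\mathbb E[(Y-f(X))^2\mid X]\le2$.

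Both examples in [10] are of this form when the noise variance is one and $\delta\le1$. We put $\tau=\delta^2\lambda^d$, which is within a factor $\kappa$ of the strength $\delta^2\sum_b|I_b|^2$ used there. The *pointwise risk* is $\mathbb E(\hat f(x_0)-f(x_0))^2$ and the *integrated risk* is $\mathbb E\|\hat f-f\|^2$.

### 2.2 The rate

Define

$$p=2+\frac1\beta,\qquad h_n=n^{-\frac1{2\beta+d}},\qquad u=\min\Big\{\delta^2,\ \tau^{\frac{2\beta}{2\beta+d}}\Big\},\qquad \nu_2=\frac1{n\lambda^2},\qquad \nu_p=\frac1{n\lambda^{p-1}}.$$

For $q\in\{2,p\}$, let

$$r_q=\begin{cases}\big(\nu_q^{\,d}\,\tau^{\,q-d}\big)^{2/(qd+2q-2d)}, & d<q,\\[3pt] \nu_q^{2/d}\,\log^{\gamma}\!\big(e+u\,\nu_q^{-2/d}\big), & d=q,\\[3pt] \nu_q^{\,2\beta/(q\beta+d-q)}, & d>q.\end{cases}$$

Here $\gamma=2-2/d$ for the pointwise risk and $\gamma=1$ for the integrated risk. The rate is

$$\boxed{\ \Psi=n^{-\frac{2\beta}{2\beta+d}}+\tau+\min\{u,\ r_2+r_p\}.\ } \tag{2}$$

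Since $h_n^{2\beta}+\tau+u\lesssim n_{\rm eff}^{-2\beta/(2\beta+d)}$, this is never worse than the $n_{\rm eff}$ rate.

**Remark 2.1 (Origin of the exponents).** We will see that a feature of width $h\ge\lambda$ can be hidden if its height is below

$$m_q(h)=\min\Big\{h^\beta,\ (\tau/h^d)^{1/2},\ \nu_q^{1/q}h^{1-d/q}\Big\}. \tag{3}$$

The first term keeps the feature in $\Sigma$. The second lets the shifts explain its cell averages. The third lets the sampling noise hide what is left.

If $d<q$, then $r_q^{1/2}$ is the value at which the second and third terms cross. If $d>q$, it is the value at which the first and third cross. If $d=q$, the third term is constant and many scales contribute equally.

When $\lambda=h_n$, the first and third terms cross at $h=\lambda$, for both values of $q$. Since $\nu_q$ decreases in $\lambda$,

$$r_q\le h_n^{2\beta}\quad\text{whenever } d>q\text{ and }\lambda\ge h_n,\quad\text{with equality at }\lambda=h_n. \tag{4}$$

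## 3 Upper Bounds under Regional Perturbations

### 3.1 Preliminaries on linear estimators

The functions that are hard to distinguish from zero form the set

$$\mathcal H=\big\{f\in\Sigma:\ \|f-\Pi f\|^2\le 1/n,\ \ \|\Pi f\|^2\le 1/n_{\rm eff}\big\}.$$

The next lemma is a version of the duality in [5].

**Lemma 3.1.** Let $\Lambda$ be a linear functional on the span of $\Sigma$, with $|\Lambda f|\le m$ on $\mathcal H$. There is $g\in L^2$ such that, for every $f\in\Sigma$ and every regional RUP with variance scale $\delta^2$,
$$\mathbb E\Big(\frac1n\sum_i g(X_i)Y_i-\Lambda f\Big)^2\lesssim m^2 .$$

To bound functionals on $\mathcal H$, we use that a smooth function must pass through the gaps between the values of a step function. Write $\operatorname{osc}_Qf=\sup_Qf-\inf_Qf$.

**Lemma 3.2.** Let $Q\subset\mathbb R^k$, $k\le d$, be a closed cube of side $\eta\le1$. Suppose that $\|f\|_\beta\le1$ on $Q$, and that $s$ is measurable and takes at most $K$ values on $Q$. For $0<w\le\eta$,
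$$\operatorname{osc}_Q f\le C(d,\beta,K)\big(w^\beta+w^{-k/2}\|f-s\|_{L^2(Q)}\big).$$

From now on, $\eta$ is the dyadic number in $(\lambda/2,\lambda]$. Applying Lemma 3.2 along line segments gives a Poincaré inequality in which $f-\Pi f$ controls a substitute for the gradient. We write $\operatorname{avg}_R$ for the mean over $R$.

**Proposition 3.1.** For every $f\in\Sigma$ there are functions $G_2,G_p\ge0$ such that
$$\|G_q\|_{L^q}^q\lesssim n\nu_q\,\|f-\Pi f\|^2\qquad(q=2,p),$$
and such that every dyadic cube $R$ of side $h\ge\eta$ satisfies
$$\operatorname{avg}_R|f-\operatorname{avg}_Rf|\le h\,\operatorname{avg}_R(G_2+G_p).$$

### 3.2 Risk bounds

**Theorem 3.1.** Under Assumption 1, for every $x_0\in\mathcal X$ there is a linear estimator with pointwise risk $\lesssim\Psi$. There is also a linear estimator with integrated risk $\lesssim\Psi$. The bounds hold uniformly over $f\in\Sigma$ and over regional RUPs with variance scale $\delta^2$. The estimators may depend on $n,\beta,\delta$ and the partition.

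Above the critical dimension, the shifts need not be centered or uncorrelated.

**Theorem 3.2 (Arbitrary shifts).** Let Assumption 1 hold and let $d>p$. In model (1), let the $\varepsilon_i$ be i.i.d. with mean zero and variance one, independent of the design. Let the shifts be deterministic, or random and independent of the design and noise, with $\mathbb E\Delta_b^2\le1$. For every $x_0$ there is a linear estimator, not depending on the law of the shifts, such that
$$\sup_{f\in\Sigma}\mathbb E(\hat f(x_0)-f(x_0))^2\lesssim h_n^{2\beta}+r_2+r_p+\mathbb E\bar\Delta^2,\qquad \bar\Delta=\sum_b|I_b|\Delta_b .$$
If $\lambda\ge h_n$, the right side is of order $n^{-2\beta/(2\beta+d)}+\mathbb E\bar\Delta^2$.

All results of this section are proved in Appendix A.

## 4 Minimax Lower Bounds under Regional Perturbations

Let $\Gamma(x)=\operatorname{dist}(x,\mathcal X\setminus I_{b(x)})$ be the distance from $x$ to the other cells.

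**Assumption 2.** The data follow (1), where the $\Delta_b\sim N(0,\delta^2)$, the $\varepsilon_i\sim N(0,1)$ and the $X_i$ are all independent, and $0<\delta\le1$. For every cell and every $w>0$,
$$|\{x\in I_b:\Gamma(x)\le w\}|\le\kappa\,w\,\lambda^{d-1}.$$

The boundary condition holds for convex cells, such as grid or Voronoi cells, once $\kappa\ge2d^{3/2}$.

**Theorem 4.1.** Under Assumptions 1 and 2, the minimax integrated risk over $\Sigma$ is of order $\Psi$. So is the minimax pointwise risk at every $x_0\in\mathcal X$. The constants are uniform in $n$, $\lambda$, $\delta$, $x_0$ and the partition.

The upper bounds are Theorem 3.1. The lower bounds are proved in Appendix B from the next two lemmas. Let $\bar P_f$ be the law of the data, averaged over the shifts.

**Lemma 4.1.** For any $f,f'$ and any $s$ that is constant on each cell,
$$\mathrm{KL}(\bar P_f\,\|\,\bar P_{f'})\le\frac n2\|f-f'-s\|^2+\frac{\kappa}{2\tau}\|s\|^2 .$$

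We therefore want smooth functions that are close to step functions. We start from a bump and flatten it inside each cell, leaving it unchanged in a thin layer along the boundaries. The result is a staircase with rounded steps.

Fix a constant $C_0$. A function $g\in C^{\ell+1}$ has *height $a$ and scale $h$* if $|\partial^\alpha g|\le C_0\,a\,h^{-|\alpha|}$ for all $|\alpha|\le\ell+1$.

**Lemma 4.2 (Staircases).** Let $\mathcal J$ be a nonempty set of dyadic numbers in $[\lambda,1]$, and let $0<a\le(\min\mathcal J)^\beta$. There are linear maps $S_h$, $h\in\mathcal J$, with the following properties whenever each $g_h$ has height $a$ and scale $h$. Constants may depend on $C_0$.

1. $\big\|\sum_{h\in\mathcal J}S_hg_h\big\|_\beta\lesssim1$.
2. Both $|S_hg_h-g_h|$ and $|S_hg_h-\Pi g_h|$ are $\lesssim a\lambda/h$. Both vanish on every cell where $g_h$ is constant.
3. If $g_h$ is supported in a cube of side $C_0h$, then $n\|S_hg_h-\Pi g_h\|^2\lesssim a^qh^{d-q}/\nu_q$ for $q=2$ and for $q=p$.

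In the critical cases we stack staircases of many scales.

## 5 Consequences and Examples

Both corollaries concern the minimax risks under Assumptions 1 and 2. They are proved in Appendix C.

**Corollary 5.1 (Critical dimension).**

1. If $d>2+1/\beta$ and $\lambda\ge h_n$, both risks are of order $n^{-2\beta/(2\beta+d)}+\tau$.
2. Let $d\le2+1/\beta$, $\lambda=h_n$ and $\delta^2=\lambda^{2\beta-\min(d,2\beta)}$, so that $\tau\le n^{-2\beta/(2\beta+d)}$.
   - If $d<2+1/\beta$, both risks exceed $n^{-2\beta/(2\beta+d)}$ by a positive power of $n$.
   - If $d=2+1/\beta$ and $n\ge2$, the pointwise risk is of order $n^{-2\beta/(2\beta+d)}\log^{2-2/d}n$. The integrated risk is of order $n^{-2\beta/(2\beta+d)}\log n$.

In the first case the clean rate survives until $\tau$ reaches the clean risk itself. The $n_{\rm eff}$ rate starts to deteriorate much earlier, at $\tau\asymp1/n$.

The table evaluates (2) for Lipschitz functions ($\beta=1$, $p=3$), with $\delta=1$ and $\lambda=h_n$.

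| $d$ | no perturbation | $n_{\rm eff}$ rate | minimax, pointwise | minimax, integrated |
|---|---|---|---|---|
| 1 | $n^{-2/3}$ | $n^{-2/9}$ | $n^{-2/7}$ | $n^{-2/7}$ |
| 2 | $n^{-1/2}$ | $n^{-1/4}$ | $n^{-3/8}$ | $n^{-3/8}$ |
| 3 | $n^{-2/5}$ | $n^{-6/25}$ | $n^{-2/5}\log^{4/3}n$ | $n^{-2/5}\log n$ |
| 4 | $n^{-1/3}$ | $n^{-2/9}$ | $n^{-1/3}$ | $n^{-1/3}$ |

The $n_{\rm eff}$ rate is nevertheless optimal well beyond bounded $n\tau$, if the bandwidth covers many cells.

**Corollary 5.2 (Range of the effective sample size).** Suppose that $h^\star=\tau^{1/(2\beta+d)}\ge\lambda$, and let $T=(h^\star/\lambda)^{\max\{2,\,1+1/\beta\}}$. If $n\tau\lesssim T$, both risks are of order $n_{\rm eff}^{-2\beta/(2\beta+d)}$. If $\tau\to0$ and $n\tau/T\to\infty$, both are of smaller order.

## 6 Discussion

A regional perturbation can be averaged out, and it can also be measured at the boundaries. The effective sample size describes only the first of these, while (2) gives the best combination of the two. When the cells are at least as wide as the classical bandwidth and $d>2+1/\beta$, measurement removes everything but the mean shift. Bounded adversarial shifts with mean zero then leave the pointwise rate unchanged. A partition of a planar region is always below this threshold, whereas a partition of a three-dimensional region is above it when $\beta>1$.

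Several restrictions remain. Our estimators use the partition, the design density and a bound on $f$. Their weights come from a duality argument and are not given in closed form. We have not treated unknown boundaries or unknown smoothness. For cells with fractal boundaries the upper bound still holds, but we do not claim that it is sharp.

## A Proof of the Upper Bounds

### A.1 Proof of Lemma 3.1

Let $C^\beta$ be the span of $\Sigma$, with norm $\|\cdot\|_\beta$. Embed it in $C^\beta\times\ker\Pi\times\operatorname{ran}\Pi$, equipped with the maximum of the three norms, by
$$f\mapsto\big(f,\ \sqrt n\,(f-\Pi f),\ \sqrt{n_{\rm eff}}\,\Pi f\big).$$
The preimage of the unit ball is $\mathcal H$. By the Hahn–Banach theorem, $\Lambda$ extends to the product with norm at most $m$. Hence
$$\Lambda f=\Lambda_0f+\langle g_1+g_2,f\rangle,$$
where $|\Lambda_0f|\le m\|f\|_\beta$, where $g_1\in\ker\Pi$ has $\|g_1\|^2\le m^2n$, and where $g_2\in\operatorname{ran}\Pi$ has $\|g_2\|^2\le m^2n_{\rm eff}$.

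Take $g=g_1+g_2$. The estimator has mean $\langle g,f\rangle$, so its bias is at most $m$. Since $\mathbb E[Y^2\mid X]\le3$, conditioning on $\xi$ bounds its variance by
$$\frac{3\|g\|^2}{n}+\delta^2\sum_b\Big(\int_{I_b}g\Big)^2\le\frac{3\|g\|^2}n+\tau\|g_2\|^2\le7m^2 .$$
Here we used $|I_b|\le\lambda^d$, $n_{\rm eff}\le n$ and $\tau n_{\rm eff}\le1$. ∎

### A.2 Proof of Lemma 3.2

We use the Remez inequality of [3]. If $T$ is a polynomial of degree at most $\ell$, $U\subset\mathbb R^k$ is a convex body and $A\subset U$ has positive measure, then
$$\sup_U|T|\le(4k|U|/|A|)^\ell\sup_A|T|.$$

Fix $x\in Q$ and a cube $U\subset Q$ of side $w$ containing $x$. Let $T$ be the Taylor polynomial of $f$ at $x$, so that $|f-T|\lesssim w^\beta$ on $U$. Some value $v$ of $s$ is taken on a set $A\subset U$ with $|A|\ge w^k/K$. Therefore
$$\operatorname{avg}_A(T-v)^2\le Cw^{2\beta}+2Kw^{-k}\|f-s\|^2_{L^2(Q)}.$$
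On at least half of $A$, $(T-v)^2$ is at most twice this average. Applying the Remez inequality to that half gives
$$|f(x)-v|=|T(x)-v|\le t:=C(d,\beta,K)\big(w^\beta+w^{-k/2}\|f-s\|_{L^2(Q)}\big).$$
Thus the interval $f(Q)$ is covered by $K$ intervals of length $2t$, and $\operatorname{osc}_Qf\le2Kt$. ∎

### A.3 Proof of Proposition 3.1

The cells meeting a closed cube of side $\eta$ lie in a cube of side $3\lambda$. So $\Pi f$ takes at most $3^d\kappa$ values on each such cube.

Let $\sigma_i(x)$ be the closed segment of length $\eta$ through $x$, parallel to the $i$th axis, that crosses the dyadic cube of side $\eta$ containing $x$. Put $t_i(x)=\int_{\sigma_i(x)}(f-\Pi f)^2$. By Fubini's theorem,
$$\int_{\mathcal X}t_i=\eta\,\|f-\Pi f\|^2 .$$
Apply Lemma 3.2 with $k=1$ and $w=\min\{\eta,t_i^{1/(2\beta+1)}\}$, letting $w\to0$ if $t_i=0$. Since $\beta/(2\beta+1)=1/p$, this gives
$$\operatorname{osc}_{\sigma_i(x)}f\le C\big((t_i(x)/\eta)^{1/2}+t_i(x)^{1/p}\big).$$
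Define
$$G_2=C\eta^{-3/2}\sum_it_i^{1/2},\qquad G_p=C\eta^{-1}\sum_it_i^{1/p}.$$
Then $\int G_2^2\lesssim\lambda^{-2}\|f-\Pi f\|^2$ and $\int G_p^p\lesssim\lambda^{1-p}\|f-\Pi f\|^2$, as required.

Now take independent uniform points $x,y\in R$, and change $x$ into $y$ one coordinate at a time. The $i$th step stays on a uniformly distributed line parallel to the $i$th axis. The oscillation of $f$ on that line within $R$ is at most the sum of its oscillations on $h/\eta$ consecutive segments. Therefore
$$\mathbb E|f(x)-f(y)|\le\frac h\eta\sum_i\operatorname{avg}_R\big(\operatorname{osc}_{\sigma_i(\cdot)}f\big)\le h\operatorname{avg}_R(G_2+G_p).\qquad∎$$

### A.4 Proof of Theorem 3.1

For dyadic $h$, let $P_h$ be the orthogonal projection onto functions that are polynomials of degree at most $\ell$ on each dyadic cube of side $h$. Put $D_h=P_h-P_{2h}$. Then
$$f=P_1f+\sum_{\eta\le h\le1/2}D_hf+(f-P_\eta f),$$
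where the sum runs over dyadic $h$. We bound each part for $f\in\mathcal H$.

**The coarsest and finest parts.** Since $\|f\|^2\le2/n+\tau$, we have $\|P_1f\|_\infty\lesssim h_n^\beta+\sqrt\tau$. We also have
$$\|f-P_\eta f\|_\infty\lesssim h_n^\beta. \tag{5}$$
If $\eta\le h_n$, this follows from Taylor's theorem. Otherwise, apply Lemma 3.2 with $k=d$, $s=\Pi f$ and $w=h_n$. It shows that $f$ oscillates by $\lesssim h_n^\beta$ on each cube of side $\eta$, and (5) follows because $P_\eta$ preserves constants and is bounded on $L^\infty$.

**One intermediate scale.** Fix $x$, and let $R_h$ be the dyadic cube of side $2h$ containing $x$. The kernel of $D_h$ at $x$ is supported in $R_h$ and bounded by $Ch^{-d}$. Hence $|D_hf(x)|\lesssim\operatorname{avg}_{R_h}|f-T|$ for every polynomial $T$ of degree at most $\ell$. Take for $T$ the Taylor polynomial, zero, and the mean of $f$ on $R_h$. With Proposition 3.1, we obtain
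$$|D_hf(x)|\lesssim\min\big\{h^\beta,(nh^d)^{-1/2}\big\}+\sum_{q\in\{2,p\}}\min\big\{h^\beta,(\tau/h^d)^{1/2},U_q(h)\big\}. \tag{6}$$
Here, by Hölder's inequality,
$$U_q(h):=h^{1-d}\int_{R_h}G_q\lesssim\nu_q^{1/q}h^{1-d/q}.$$
So the $q$th term of (6) is $\lesssim m_q(h)$.

**Summing over scales.** A dyadic sum of the minimum of an increasing and a decreasing power is bounded by a constant times their crossing value. The first term of (6) therefore sums to $\lesssim h_n^\beta$. Likewise $\sum_hm_q(h)\lesssim\sqrt u$, where the restriction $h\ge\eta$ provides the bound $\delta$. If $d\ne q$, Remark 2.1 also gives $\sum_hm_q(h)\lesssim\sqrt{r_q}$.

Let $d=q$, and put $A=\nu_q^{1/d}$ and $N=\log(e+u/A^2)$. The scales with $\min\{h^\beta,(\tau/h^d)^{1/2}\}<A$ contribute $\lesssim A$ to $\sum_hm_q(h)$. The remaining scales form a set
$$\mathcal J\subset\big[\max\{\eta,A^{1/\beta}\},\ (\tau/A^2)^{1/d}\big].$$
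The ratio of these endpoints is at most
$$\min\Big\{2(\delta^2/A^2)^{1/d},\ \big(\tau^{2\beta/(2\beta+d)}/A^2\big)^{(2\beta+d)/(2\beta d)}\Big\},$$
so $|\mathcal J|\lesssim N$. Hence
$$\sum_hm_q(h)^2\lesssim A^2N. \tag{7}$$

For the pointwise risk we need a sharper bound than $\sum_{h\in\mathcal J}U_q(h)\lesssim AN$. Since $d=q\ge2$, the sum $W=\sum_{h\in\mathcal J}h^{1-d}\mathbf 1_{R_h}$ is everywhere comparable to its largest term. Thus
$$\int W^{d/(d-1)}\lesssim\sum_{h\in\mathcal J}h^{-d}|R_h|\lesssim N .$$
Hölder's inequality now gives
$$\sum_{h\in\mathcal J}U_q(h)=\int WG_q\lesssim AN^{1-1/d}. \tag{8}$$

**Pointwise risk.** Combining these bounds, with (8) in the critical case, gives $f(x_0)^2\lesssim\Psi$ on $\mathcal H$. Apply Lemma 3.1 to $\Lambda f=f(x_0)$.

**Integrated risk.** Let $\mu_h=\min\{h^\beta,(nh^d)^{-1/2}\}+m_2(h)+m_p(h)$. The range of $D_h$ has an orthonormal basis of $O(h^{-d})$ functions, each supported in one cube of side $2h$. By (6), every coefficient of $f\in\mathcal H$ in this basis is $\lesssim h^{d/2}\mu_h$.

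Estimate each of these coefficients, and those of $P_1f$, by Lemma 3.1. By orthogonality, the resulting estimator of $P_\eta f$ has integrated risk
$$\lesssim h_n^{2\beta}+\tau+\sum_h\mu_h^2\lesssim\Psi,$$
where (7) covers the critical case.

The functions $f-P_\eta f$, $f\in\Sigma$, are equicontinuous on each dyadic cube of side $\eta$. Choose a finer dyadic grid on whose cubes they oscillate by at most $h_n^\beta$. Estimate $f-P_\eta f$ at each center by Lemma 3.1 and (5), and extend the estimate as a constant on that cube. This adds $\lesssim h_n^{2\beta}$ to the risk. ∎

### A.5 Proof of Theorem 3.2

Let $\mathcal H'=\{f\in\Sigma:\|f-\Pi f\|^2\le1/n\}$. Bound (5) holds on $\mathcal H'$, and the argument for (6) gives
$$\|D_hf\|_\infty\lesssim\sum_q\min\big\{h^\beta,\nu_q^{1/q}h^{1-d/q}\big\}.$$
The same bound with $h=1$ holds for $P_1f-\int f$, by Proposition 3.1 with $R=\mathcal X$. Since $d>p>2$, summing over scales shows that, on $\mathcal H'$,
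$$\Big|f(x_0)-\int f\Big|\le m,\qquad\text{where } m^2\asymp h_n^{2\beta}+r_2+r_p.$$

Repeat the Hahn–Banach argument of A.1 without the third factor. It gives $g$ with $\Pi g=0$, $\|g\|^2\le m^2n$, and
$$\Big|f(x_0)-\int f-\langle g,f\rangle\Big|\le m\qquad\text{for all }f\in\Sigma.$$
Set $\hat f(x_0)=n^{-1}\sum_i(g(X_i)+1)Y_i$. Given the shifts, its mean is $\langle g,f\rangle+\int f+\bar\Delta$. Its conditional variance has expectation at most $5\|g+1\|^2/n\lesssim m^2$. This proves the bound, and the last assertion follows from (4). ∎

## B Proof of the Lower Bounds

### B.1 Proof of Lemma 4.1

Under $f$, write $Y_i=f(X_i)+\zeta_{b(X_i)}+\varepsilon_i$ with $\zeta\sim N(0,\delta^2I)$. Under $f'$, write $Y_i=(f'+s)(X_i)+\zeta_{b(X_i)}+\varepsilon_i$ with $\zeta\sim N(-(s_b)_b,\delta^2I)$, where $s_b$ is the value of $s$ on $I_b$.

By the chain rule, the divergence between the joint laws of $\zeta$ and the data is
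$$\frac1{2\delta^2}\sum_bs_b^2+\frac n2\|f-f'-s\|^2 .$$
Discarding $\zeta$ cannot increase the divergence, and $\sum_bs_b^2\le\kappa\lambda^{-d}\|s\|^2$. ∎

### B.2 Proof of Lemma 4.2

**Construction.** The function $\Gamma$ is 1-Lipschitz on $\mathcal X$. For points in the same cell this is clear, and for points $x,y$ in different cells both values are at most $|x-y|$. Extend $\Gamma$ to a 1-Lipschitz function on $\mathbb R^d$, and mollify the indicator of $\{\Gamma\ge3w/4\}$ at radius $w/4$. This gives a smooth $\chi_w$ with values in $[0,1]$ such that
$$\chi_w=0\text{ on }\{\Gamma\le w/2\},\qquad \chi_w=1\text{ on }\{\Gamma\ge w\},\qquad|\partial^\alpha\chi_w|\lesssim w^{-|\alpha|}.$$
If there is only one cell, take $\chi_w=1$.

Put $w_h=(a\lambda/h)^{1/\beta}$ and define
$$S_hg=\begin{cases}g+\chi_{w_h}\,(\Pi g-g),&w_h\le\lambda,\\ g,&w_h>\lambda.\end{cases}$$
The correction $c_h=S_hg_h-g_h$ vanishes near the boundaries between cells, so it is of class $C^{\ell+1}$.

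**Properties 2 and 3.** We have $|\Pi g_h-g_h|\lesssim a\lambda/h=w_h^\beta$, which gives property 2. In property 3, the support of $g_h$ meets $\lesssim(h/\lambda)^d$ cells. By Assumption 2, $S_hg_h-\Pi g_h$ vanishes outside a set of volume $\lesssim h^d\min\{1,w_h/\lambda\}$. Hence
$$\|S_hg_h-\Pi g_h\|^2\lesssim h^d\min\big\{(a\lambda/h)^2,\ (a\lambda/h)^p/\lambda\big\},$$
which is property 3.

**Property 1.** Let $h_*=\min\mathcal J$. First, $\sum_h\|g_h\|_\beta\lesssim\sum_hah^{-\beta}\lesssim1$. It remains to treat the corrections, for which $w_h\le\lambda\le h$. Leibniz's rule gives
$$|\partial^\alpha c_h|\lesssim w_h^{\beta-|\alpha|}\qquad(|\alpha|\le\ell), \tag{9}$$
$$|\partial^\alpha c_h|\lesssim w_h^{\beta-\ell-1}\,\mathbf 1\{w_h/2\le\Gamma\le w_h\}+ah^{-\ell-1}\qquad(|\alpha|=\ell+1). \tag{10}$$
The widths $w_h$ are distinct terms of a geometric sequence with ratio $2^{1/\beta}$. So the bounds (9) have a bounded sum. Moreover, at each point only a bounded number of the indicators in (10) are nonzero.

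Let $|\alpha|=\ell$ and $|x-y|=t$, and consider $\sum_h(\partial^\alpha c_h(x)-\partial^\alpha c_h(y))$. By (9), the terms with $w_h\le t$ contribute $\lesssim t^{\beta-\ell}$.

Terms with $w_h>t$ occur only if $t<\lambda\le h_*$. By (10) and $\beta\le\ell+1$, the sum of these corrections has derivatives of order $\ell+1$ bounded by
$$Ct^{\beta-\ell-1}+Cah_*^{-\ell-1}\lesssim t^{\beta-\ell-1}.$$
They too contribute $\lesssim t^{\beta-\ell}$. ∎

### B.3 Hiding staircases

We use the two-point bound [14, Theorem 2.2]: if two laws have divergence at most $1$, every test between them has a sum of error probabilities at least $1/(2e)$.

**Proposition B.1.** There are constants $K_0\ge1$ and $h_0\le1$ with the following property. Let $q\in\{2,p\}$, let $\mathcal J$ be a set of $N\ge1$ dyadic numbers in $[K_0\lambda,h_0]$, and let $0<a\le m_q(h)$ for all $h\in\mathcal J$. Then the minimax pointwise risk is $\gtrsim N^{2-2/q}a^2$, and the minimax integrated risk is $\gtrsim Na^2$.

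*Proof.* **Pointwise risk.** Fix a smooth $\phi$ that equals $1$ on $[-1,1]^d$ and vanishes outside $[-2,2]^d$. Put $a'=aN^{-1/q}$ and $g_h=a'\phi((\cdot-x_0)/h)$. Use Lemma 4.2 with height $a'$, and set
$$F=\sum_{h\in\mathcal J}S_hg_h,\qquad s=\sum_{h\in\mathcal J}\Pi g_h .$$
Then $\|F\|_\beta\lesssim1$. Each $g_h$ is constant on the cell containing $x_0$, so $F(x_0)=Na'$.

By property 2, $S_hg_h-\Pi g_h$ is supported in $\{h-\lambda\le|x-x_0|\le2h+\lambda\}$. Each point lies in at most three of these sets. Property 3 and $a\le m_q(h)$ therefore give
$$n\|F-s\|^2\lesssim\sum_{h\in\mathcal J}\frac{a^qh^{d-q}}{N\nu_q}\le1,\qquad \|s\|\lesssim\sum_{h\in\mathcal J}ah^{d/2}\lesssim\sqrt\tau .$$
For a small constant $c$, we have $cF\in\Sigma$, and Lemma 4.1 gives $\mathrm{KL}(\bar P_{cF}\|\bar P_0)\le1$. The two-point bound shows that the risk is $\gtrsim(Na')^2=N^{2-2/q}a^2$.

**Integrated risk.** Take a compactly supported orthonormal wavelet of class $C^{\ell+1}$ [4], and let $\psi$ be its $d$-fold tensor product. The functions $\psi_{hk}=\psi(\cdot/h-k)$, with $h$ dyadic and $k\in\mathbb Z^d$, are orthogonal and have squared norm $h^d$. Keep those with $h\in\mathcal J$ and support in $\mathcal X$. If $h_0$ is small, there are $\gtrsim h^{-d}$ of them at each scale.

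For $\omega_{hk}\in\{0,1\}$, use Lemma 4.2 with height $a$ and set
$$g_\omega=ca\sum_{h,k}\omega_{hk}\psi_{hk},\qquad F_\omega=ca\sum_{h,k}\omega_{hk}S_h\psi_{hk}.$$
At a fixed scale the supports have bounded overlap, so $a\sum_k\omega_{hk}\psi_{hk}$ has height $a$ and scale $h$. Thus $F_\omega\in\Sigma$ for small $c$.

Changing one $\omega_{hk}$ changes $F_\omega$ by $\pm caS_h\psi_{hk}$. Apply Lemma 4.1 with $s=\pm ca\Pi\psi_{hk}$. By property 3, the divergence between the two laws is
$$\lesssim c^2\big(a^qh^{d-q}/\nu_q+a^2h^d/\tau\big)\lesssim c^2,$$
which is at most $1$ for small $c$.

Let $\omega$ be uniform and let the data come from $F_\omega$. As in Assouad's lemma, Bessel's inequality and the two-point bound in each coordinate show that every estimator satisfies
$$\mathbb E\|\hat f-g_\omega\|^2\gtrsim c^2a^2\sum_{h,k}h^d\gtrsim c^2Na^2 .$$
By property 2, $\|F_\omega-g_\omega\|_\infty\lesssim ca\sum_h\lambda/h\lesssim ca/K_0$. None of these constants depends on $K_0$. Taking $K_0$ large gives $\mathbb E\|\hat f-F_\omega\|^2\gtrsim Na^2$. ∎

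### B.4 Proof of Theorem 4.1

Without shifts, both minimax risks are $\gtrsim h_n^{2\beta}$ [13, 14]. The same holds here, since a statistician with clean data can add the shifts. Comparing $f=0$ with the constant $c\sqrt\tau$ through Lemma 4.1 shows that both risks are $\gtrsim\tau$. It remains to bound each risk from below by $\min\{u,r_q\}$, for each $q\in\{2,p\}$.

If $[K_0\lambda,h_0]$ contains no dyadic number, then $\lambda\gtrsim1$ and $u\le\delta^2\lesssim\tau$, so we are done. Otherwise, rounding any $h\in[\lambda,1]$ to the nearest dyadic number in that interval changes $h$, and hence $m_q(h)$, by a bounded factor. Proposition B.1 with $N=1$ then shows that both risks are $\gtrsim m_q(h)^2$ for every $h\in[\lambda,1]$.

**Case $d<q$.** Put $a^2=\min\{u,r_q\}$. We may assume $a^2>\tau$. Let $h=(\tau/a^2)^{1/d}$. The inequality $a^2\le u$ gives $h\ge\lambda$ and $h^\beta\ge a$. The inequality $a^2\le r_q$ places $h$ at or beyond the crossing of the last two terms in (3). Hence $m_q(h)=a$.

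**Case $d>q$.** Put $a^2=\min\{u,r_q\}$. We may assume $a>h_n^\beta$, so (4) forces $\lambda<h_n$. Let $h=a^{1/\beta}\in[\lambda,1]$. The inequality $a^2\le u$ gives $\tau/h^d\ge a^2$. The inequality $a^2\le r_q$ places $h$ at or before the crossing of the first and third terms in (3). Hence $m_q(h)=a$.

**Case $d=q$.** Put $A=\nu_q^{1/d}$. If $A^2\ge u$, then $m_q(h)^2=u$ at $h=\max\{\lambda,\tau^{1/(2\beta+d)}\}$, and we are done. Otherwise $m_q=A$ on the nonempty interval $[h_-,h_+]$, where
$$h_-=\max\{\lambda,A^{1/\beta}\},\qquad h_+=\min\{1,(\tau/A^2)^{1/d}\}.$$
Rounding the points of this interval produces $\gtrsim N':=1+\log(h_+/h_-)$ admissible dyadic scales, and $m_q\gtrsim A$ at each of them. By Proposition B.1, the risk is $\gtrsim A^2(N')^\gamma$.

It remains to compare $N'$ with $N=\log(e+u/A^2)$. If $A^2\ge\tau$, then
$$\frac{h_+}{h_-}=\min\Big\{(\delta^2/A^2)^{1/d},\ \big(\tau^{2\beta/(2\beta+d)}/A^2\big)^{(2\beta+d)/(2\beta d)}\Big\},$$
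so $N'\asymp N$.

If $A^2<\tau$, then $h_+=1$, and
$$u/\tau\le\min\{\lambda^{-d},A^{-2}\}\le h_-^{-\max\{d,2\beta\}} .$$
Hence $N\lesssim N'+\log(\tau/A^2)$. Since $x\log^\gamma(1/x)$ is bounded on $(0,1)$, we get $r_q=A^2N^\gamma\lesssim A^2(N')^\gamma+\tau$. Both terms on the right are lower bounds for the risk, up to constants. ∎

## C Proof of the Corollaries

**Corollary 5.1.** The first part follows from (2) and (4).

For the second part, put $\theta=\min(d,2\beta)$. Then $\tau=\lambda^{2\beta+d-\theta}$ and $u=h_n^{2\beta}\lambda^{-2\beta\theta/(2\beta+d)}$, so $u$ exceeds $h_n^{2\beta}$ by a power of $n$. If $d<p$, substitution gives
$$r_p=h_n^{2\beta}\,\lambda^{-2\theta(p-d)/(pd+2p-2d)},$$
which also exceeds $h_n^{2\beta}$ by a power of $n$. If $d=p$, then $\nu_p^{2/d}=h_n^{2\beta}$, so $r_p\asymp h_n^{2\beta}\log^\gamma n$. In that case $r_2=h_n^{2\beta}$ by (4). ∎

**Corollary 5.2.** Here $u=(h^\star)^{2\beta}$ and $n_{\rm eff}^{-2\beta/(2\beta+d)}\asymp h_n^{2\beta}+u$. Put $z_q=\nu_q(h^\star)^{q-d-q\beta}$, so that
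$$z_2=\frac{(h^\star/\lambda)^2}{n\tau},\qquad z_p=\frac{(h^\star/\lambda)^{1+1/\beta}}{n\tau},\qquad \max\{z_2,z_p\}=\frac{T}{n\tau}.$$
If $d\ne q$, then $r_q/u$ is a positive power of $z_q$. If $d=q$, it equals $z_q^{2/d}\log^\gamma(e+z_q^{-2/d})$.

Thus $n\tau\lesssim T$ implies $r_2+r_p\gtrsim u$, which gives the first claim. If $n\tau/T\to\infty$, then $r_2+r_p=o(u)$, and $h_n^{2\beta}=o(u)$ because $T\ge1$. Finally, $\tau\to0$ gives $\tau=o(u)$. ∎
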